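\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gL}{\mathcal{L}}
\newcommand{\gE}{\mathcal{E}}
\newcommand{\gT}{\mathcal{T}}
\newcommand{\gU}{\mathcal{U}}
\newcommand{\gN}{\mathcal{N}}
\newcommand{\AG}{\mathrm{AG}}
\newcommand{\DC}{\mathrm{DC}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sQ}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\inn}[1]{\langle #1\rangle}
\DeclareMathOperator{\wid}{wid}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Sharp Action Gap of Multi-Marginal Flow Matching\\ on Nonsmooth, Nonconvex Losses}
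\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-marginal flow matching (MMFM) reconstructs a gradient flow from snapshots of its marginals. Saragih, Cao and Balaji stated that, with optimal couplings, its action gap vanishes as the spacing $h$ of the snapshots tends to zero. We determine the worst-case rate, including its constant, when the loss is a difference of two convex $G$-Lipschitz functions. This class contains the losses of ReLU networks on bounded regions of weight space. In every dimension and for every initial law with finite second moment, the gap is at most $(\pi^2+o(1))\,G^2/\log^2(1/h)$. When the dimension is much larger than $\log(1/h)$, the constant $\pi^2$ is optimal, even for smooth losses, Gaussian initialization and the best placement of the snapshots. With equally spaced snapshots no other estimator does better, so MMFM is asymptotically minimax. In fixed dimension $d\ge2$ the worst-case gap is $h^{\Theta(1/d)}$.
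\end{abstract}

\section{Introduction}

Flow matching \citep{lipman2023} learns a velocity field by regression on interpolants between samples. Its multi-marginal version \citep{rohbeck2025} interpolates a whole sequence of distributions. \citet{saragih2025} apply it to the distributions of neural network weights during training. Their Theorem~2 supports this choice: when consecutive snapshots are coupled optimally, the MMFM field approaches the gradient that drives the weights as the time grid is refined. No rate is given.

How many snapshots are needed? The available quantitative answers assume a Lipschitz or smoother velocity field, and marginals with densities. Weight space offers neither. A ReLU loss has a discontinuous gradient, trajectories slide along its kinks, the marginals can become singular, and the dimension is very large. One structure does survive: the loss is a \emph{difference of convex} (DC) functions. We show that this structure alone determines a rate.

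Our contributions are: \textbf{(1)} the dimension-free bound $(\pi^2+o(1))G^2/\log^2(1/h)$ on the action gap, for all DC actions, initial laws and grids (Theorem~\ref{thm:upper}); \textbf{(2)} a lower bound with the same constant, which holds for MMFM on every grid and for every estimator on the uniform grid (Theorem~\ref{thm:lower}); \textbf{(3)} polynomial upper and lower bounds in fixed dimension, with exponents of order $1/d$ (Theorem~\ref{thm:fixed}); and \textbf{(4)} a transfer of the upper bounds to the regression targets of MMFM and JKOnet$^*$, which recovers the limit of \citet{saragih2025} for bounded continuous gradients (Proposition~\ref{prop:path}). Our scope is the error of time discretization. The marginals and their optimal couplings are taken as known.

\section{Background \& Related Work}
\label{sec:background}

\paragraph{Probability paths.}
A \emph{flow} $(p^*,v)$ consists of a narrowly continuous curve $(p_t^*)_{t\in[0,1]}$ of laws on $\R^d$ with finite second moments and a Borel field $v$ such that
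\[
\partial_tp_t^*+\nabla\cdot(p_t^*v_t)=0,\qquad \gE:=\int_0^1\E_{p_t^*}|v_t|^2\,dt<\infty .
\]
By the superposition principle \citep[Theorem 8.2.1]{ags2008}, there is a random absolutely continuous path $X^*$ with $X_t^*\sim p_t^*$ for all $t$ and $\dot X_t^*=v_t(X_t^*)$ for a.e.\ $t$. The field is \emph{tangent} if, for a.e.\ $t$, it lies in the $L^2(p_t^*)$-closure of $\{\nabla\phi:\phi\in C_c^\infty\}$. The metric speed of $p^*$ in $W_2$ is a.e.\ at most $\|v_t\|_{L^2(p_t^*)}$, with equality a.e.\ exactly when $v$ is tangent \citep[Theorem 8.3.1, Prop.~8.4.5]{ags2008}.

\paragraph{Multi-marginal flow matching.}
Let $\gT=\{0=t_0<\dots<t_K=1\}$ be a grid with steps $h_k=t_{k+1}-t_k$ and mesh $\max_kh_k$. Draw a Markov chain $(Z_{t_k})_k$ in which each consecutive pair is a $W_2$-optimal coupling of $p^*_{t_k}$ and $p^*_{t_{k+1}}$. Interpolate linearly, without added noise, and write $p_t=\mathrm{Law}(Z_t)$. The slope $\dot Z_t$ is the regression target of MMFM and, up to sign, of JKOnet$^*$ without diffusion \citep{terpin2024}.

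The $k$th coupling is concentrated on the subdifferential of a proper lower semicontinuous convex function $\varphi_k$ \citep[Theorem 2.12]{villani2003}. For $t=t_k+\theta h_k$ with $0<\theta<1$, every $x\in\R^d$ has a unique representation $x=(1-\theta)y+\theta y'$ with $y'\in\partial\varphi_k(y)$, given by a proximal map of $\varphi_k$. Set
\begin{equation}\label{eq:field}
u_t(x):=(y'-y)/h_k .
\end{equation}
Then $u_t(Z_t)=\dot Z_t$. Thus $u$ is a version of the marginal MMFM field that is defined everywhere and depends only on the snapshots. Fields of this form are the optimal vector fields of \citet{kornilov2024}.

\paragraph{Velocities from snapshots.}
Rescaled optimal displacements converge to the tangent field at a.e.\ time \citep[Prop.~8.4.6]{ags2008}; this is the basis of the argument of \citet{saragih2025}. \citet{chewi2021} proved an $O(h^2)$ interpolation bound in $W_2$ for smooth Gaussian curves. \citet[Theorem 5.1]{li2026} expand the optimal displacement to second order for $C^2$ gradient fields on the torus. \citet{yi2026} find the minimax rate, including sampling error, for the loss that we use below. They assume spatially Lipschitz or smoother fields, densities bounded above and below on a cube, and H\"older regularity in time. These rates are polynomial, hence faster than ours where they apply, but their hypotheses exclude nonsmooth losses. Optimal error estimates for the implicit Euler scheme are classical for nonsmooth convex energies \citep{nochetto2000}. We know of no earlier rate for the action gap on the DC class.

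\section{Modeling Nonsmooth Weight Trajectories}

This section states the results. All proofs are in App.~\ref{app:proofs}.

\paragraph{DC actions.}
Let $\DC_d(G)$ be the set of flows on $\R^d$ with the following property. There are convex functions $f,g:\R\times\R^d\to\R$, both $G^2$-Lipschitz in $t$ and $G$-Lipschitz in $x$, and Borel selections $\va=(a^0,a)\in\partial f$ and $\vb=(b^0,b)\in\partial g$, such that
\[
v=b-a\qquad\text{a.e.\ for the measure }\mu(dt,dx):=dt\,p_t^*(dx).
\]
The action is $s^*=g-f$, and $v_t=\nabla s_t^*$ $\mu$-a.e.\ on the set where $s_t^*$ is differentiable. Note that $|v|\le2G$.

The main example is a loss $\gL=f-g$ that does not depend on time. Its Clarke subdifferential is contained in the convex set $\partial f-\partial g$. By measurable selection, the marginals of any random subgradient trajectory with a square-integrable starting point therefore belong to the class. Functions of class $C^2$ are DC, and sums, products, maxima and compositions of DC functions on Euclidean spaces are DC \citep{hartman1959}. So a network with ReLU, max-pooling and $C^2$ layers has a DC loss for any $C^2$ training criterion. Suppose the weights stay in a compact set, as in \citet[Theorem 1]{saragih2025}. Replacing $f$ and $g$ by their infimal convolutions with $G|\cdot|$ makes them $G$-Lipschitz, and for large $G$ changes nothing near that set.

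\subsection{The action gap}

Following \citet{neklyudov2023}, but without their factor $1/2$, we define the action gap of a field $\hat u$ by
\[
\AG(\hat u):=\int_0^1\E_{p_t^*}|\hat u_t-v_t|^2\,dt .
\]
We write $\AG(\gT)$ for the gap of the MMFM field in Eqn.~\ref{eq:field}. For an interval $I=[\alpha,\beta]$, put
\[
\Delta(I):=\int_I\E_{p_t^*}|v_t|^2\,dt-\frac{W_2^2(p_\alpha^*,p_\beta^*)}{\beta-\alpha}.
\]

\begin{proposition}\label{prop:identity}
For every flow, every grid and every choice of the potentials $\varphi_k$,
\[
\int_{t_k}^{t_{k+1}}\E_{p_t^*}|u_t-v_t|^2\,dt=\Delta([t_k,t_{k+1}]),
\qquad\text{so}\qquad
\AG(\gT)=\gE-\int_0^1\E|\dot Z_t|^2\,dt .
\]
Refining the grid does not increase the gap. The gap tends to zero with the mesh if and only if $v$ is tangent.
\end{proposition}

For absolutely continuous marginals, the identity is in essence the theorem of \citet{kornilov2025} combined with the action matching objective. We include a proof because we need singular marginals and nonsmooth potentials.

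\subsection{The sharp rate}

\begin{theorem}[Upper bound]\label{thm:upper}
There is a universal constant $C$ such that, for every $d\ge1$, every flow in $\DC_d(G)$ and every grid $\gT$ of mesh at most $h<1$,
\[
\AG(\gT)\le\Big(\pi^2+\frac{C}{\log^{1/8}(1/h)}\Big)\frac{G^2}{\log^2(1/h)} .
\]
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\kappa\in(0,\pi^2)$ there is $C_\kappa$ such that the following hold for all $G>0$, $K\ge C_\kappa$ and $d\ge C_\kappa\log K$.
\begin{enumerate}
\item There are $C^\infty$ convex $G$-Lipschitz functions $f,g$ on $\R^d$ and a nondegenerate Gaussian $p_0^*$ such that the gradient flow of $\gL=f-g$ has $\AG(\gT)\ge\kappa G^2/\log^2K$ on every grid with $K$ intervals.
\item For every rule that assigns a Borel field $\hat u$ to the snapshots $(p^*_{k/K})_{k=0}^K$, some flow in $\DC_d(G)$, driven by a time-independent $C^{1,1}$ loss, has $\AG(\hat u)\ge\kappa G^2/\log^2K$.
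\end{enumerate}
\end{theorem}

Together the two theorems give, for the uniform grid, as $K\to\infty$ and $d/\log K\to\infty$,
\[
\boxed{\ \inf_{\hat u}\ \sup_{\DC_d(G)}\AG(\hat u)=(\pi^2+o(1))\,\frac{G^2}{\log^2K}\ }
\]
and MMFM attains this value. Equivalently, to guarantee a gap of $\varepsilon^2$ in all dimensions takes $\exp((\pi+o(1))G/\varepsilon)$ equally spaced snapshots. The logarithmic rate is an effect of high dimension, as the next result shows.

\begin{theorem}[Fixed dimension]\label{thm:fixed}
There are universal constants $c,C>0$ with the following properties. Every flow in $\DC_d(G)$ satisfies
\[
\AG(\gT)\le Cd^4G^2h^{1/(6d+8)}
\]
on every grid of mesh at most $h$. For all $d\ge2$ and $K\ge1$, some flow in $\DC_d(G)$, driven by a piecewise linear loss, satisfies $\AG(\gT)\ge c\,d^{-3}G^2K^{-2/(d-1)}$ on every grid with $K$ intervals.
\end{theorem}

The Lipschitz constant of $\gL$ itself cannot replace $G$. For $d=2$ and any $K$, the proof gives a $5$-Lipschitz loss whose gap is at least $1/2$ on every grid with $K$ intervals.

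\subsection{Approximating drift along the interpolants}
\label{sec:interpolants}

\citet[Theorem 2]{saragih2025} integrate against the interpolated law $p_t$ rather than the true law $p_t^*$. This evaluates $v$ at points that the flow may never visit, so an extra hypothesis is needed. For example, take $p_t^*=\delta_{t^2}$ and $v_t(x)=2t+(x-t^2)/t^2$. On the first grid interval $v_t(Z_t)=2t+t_1/t-1$, which is not square integrable.

The difficulty also occurs for DC losses. The loss $-x_1+|x_2-\phi(x_1)|$ with $\phi(r)=\sqrt{1+r^2}$ has a trajectory that starts at $(0,1)$ and slides along the graph of $\phi$ with velocity $(1,\phi')/(1+\phi'^2)$. Its chords point upwards and lie above the graph, where the vertical drift is $-1$. Hence $\int_0^1\E_{p_t}|u_t-v_t|^2dt\ge1$ on every grid.

A comparison that is always valid restarts the true dynamics at each grid point. Given $Z$, draw $X$ on each $[t_k,t_{k+1})$, independently over $k$, from the law of $X^*$ conditioned on $X^*_{t_k}=Z_{t_k}$. Then $X_t\sim p_t^*$ for all $t<1$.

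\begin{proposition}\label{prop:path}
Fix a flow, and let $\Omega(h)$ be the supremum of its gap over grids of mesh at most $h$. On every such grid, for $h\le1/7$,
\[
\int_0^1\E|\dot Z_t-v_t(X_t)|^2\,dt\le96\,\Omega(6h)+4\int_{[0,3h]\cup[1-4h,1]}\E_{p_t^*}|v_t|^2\,dt .
\]
If $v_t=\nabla s_t^*$ is bounded on $[0,1]\times\R^d$ and continuous in $x$, then also $\int_0^1\E_{p_t}|u_t-\nabla s_t^*|^2\,dt\to0$ as $h\to0$.
\end{proposition}

So the regression targets converge for every tangent flow. On $\DC_d(G)$ they obey the upper bounds of Theorems~\ref{thm:upper} and~\ref{thm:fixed}, up to a universal factor.

\section{Methods}

\paragraph{Upper bounds.}
A single convexity inequality over one step is too weak, because a step can cross a kink. We instead average backward chords for $g$ and forward chords for $f$ over many lengths. The mismatch between the two averages is a truncated Hilbert transform of $\dot Z$, whose norm supplies the factor $\pi$. Each range of scales has its own optimal chain, so Fourier orthogonality between ranges is not available. We replace it by successive Markov smoothings of the subgradients, using resolvents in the manner of \citet{kipnis1986}. The comparison of energies follows De Giorgi's energy-dissipation principle \citep{ags2008}. In fixed dimension we use an induction on the volume of the set of subgradients met along an arc.

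\paragraph{Lower bounds.}
The trajectory for Theorem~\ref{thm:lower} is a screw line \citep{vonneumann1941} with geometrically spaced frequencies. We build a loss around it by smooth convex interpolation, as in \citet{taylor2017}. The loss for Theorem~\ref{thm:fixed} is a variant of Nesterov's nonsmooth Chebyshev--Rosenbrock function \citep{gurbuzbalaban2012}.

\section{Conclusion}

For DC losses in high dimension, MMFM with optimal couplings is asymptotically minimax, and its worst-case action gap is $(\pi^2+o(1))G^2/\log^2K$. These are worst-case statements: $G$ may be large for a deep network, and a given loss may converge much faster. We leave open the exact exponent in fixed dimension, which lies between $1/(6d+8)$ and $2/(d-1)$, as well as the effects of gradient noise and finite samples.

\appendix
\section{Further Theory}
\label{app:proofs}

Throughout, $C$ denotes a universal constant that may change from line to line. Dilating trajectories by $\lambda$, and replacing $f(t,x)$ by $\lambda^2f(t,x/\lambda)$ and likewise $g$, multiplies $G$ by $\lambda$ and every gap by $\lambda^2$. We therefore take $G=1$ in the upper bounds, and track only $\AG/G^2$ in the lower bounds.

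\subsection{Proof of Proposition~\ref{prop:identity}}

We first record a regularity estimate. If $t,t'$ lie in the same open grid interval, then
\begin{equation}\label{eq:lip}
|u_{t'}(x')-u_t(x)|\le\frac{|x'-x|+|t'-t|\,|u_t(x)|}{\dist(t',\gT)} .
\end{equation}
Indeed, let $(e,e')$ be the difference of two pairs in the graph of $\partial\varphi_k$. Then $e\cdot e'\ge0$, so $|(1-\theta)e+\theta e'|\ge\min(\theta,1-\theta)|e'-e|$. This proves the case $t'=t$. The general case follows from $u_{t'}(x+(t'-t)u_t(x))=u_t(x)$.

\begin{proof}[Proof of Proposition~\ref{prop:identity}]
Rescale time so that $[t_k,t_{k+1}]=[0,1]$, and write $\varphi=\varphi_k$. Put $S_0=\varphi-|\cdot|^2/2$ and $S_1=|\cdot|^2/2-\varphi^*$, where $\varphi^*$ is the convex conjugate. For $y'\in\partial\varphi(y)$ we have $\varphi(y)+\varphi^*(y')=y\cdot y'$, that is, $S_1(y')-S_0(y)=|y'-y|^2/2$. Both $\varphi$ and $\varphi^*$ have affine minorants. It follows that $S_0\in L^1(p_0^*)$, $S_1\in L^1(p_1^*)$, and
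\begin{equation}\label{eq:dual}
\E_{p_1^*}S_1-\E_{p_0^*}S_0=\tfrac12W_2^2(p_0^*,p_1^*).
\end{equation}
For $0<t<1$ define
\[
S_t(x):=\min_y\Big\{S_0(y)+\frac{|x-y|^2}{2t}\Big\}=\max_{y'}\Big\{S_1(y')-\frac{|x-y'|^2}{2(1-t)}\Big\}.
\]
The first problem is strongly convex and the second is strongly concave. Their solutions are the points $y,y'$ of Eqn.~\ref{eq:field}, and substituting these shows that the two values agree. The solutions are continuous in $(t,x)$ by Eqn.~\ref{eq:lip}. So $S$ is $C^1$ on $(0,1)\times\R^d$, with $\nabla S_t=u_t$ and $\partial_tS_t=-|u_t|^2/2$. Along $X^*$ this gives
\begin{equation}\label{eq:hj}
|\dot X_t^*-u_t(X_t^*)|^2=|\dot X_t^*|^2-2\frac{d}{dt}S_t(X_t^*).
\end{equation}

\noindent\textbf{Claim:} almost surely, $t\mapsto S_t(X_t^*)$ is continuous at $0$ and at $1$.

Choosing $y=X_0^*$ gives $S_t(X_t^*)\le S_0(X_0^*)+\frac12\int_0^t|\dot X^*|^2$. Since $S_0$ has a quadratic minorant, this bound forces the minimizers to tend to $X_0^*$ as $t\downarrow0$. Lower semicontinuity of $S_0$ then gives $\liminf S_t(X_t^*)\ge S_0(X_0^*)$. The argument at $1$ is the same, using the maximum formula.

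\smallskip
Integrate Eqn.~\ref{eq:hj} over $[\epsilon,1-\epsilon]$, let $\epsilon\to0$, take expectations and use Eqn.~\ref{eq:dual}. This proves the identity, and in particular $\Delta\ge0$. The triangle and Cauchy--Schwarz inequalities show that $\Delta$ is superadditive over adjacent intervals. Hence the sum of $\Delta$ over non-overlapping subintervals of $I$ is at most $\Delta(I)$, which gives monotonicity under refinement.

Let $m(t)$ be the metric speed of $p^*$. It equals $\sup_i|w_i'(t)|$ a.e., where $w_i(t)=W_2(p_t^*,p^*_{r_i})$ and $(r_i)$ is dense in $[0,1]$ \citep[proof of Theorem 1.1.2]{ags2008}. On $(t_k,t_{k+1})$ we have $(\E|\dot Z_t|^2)^{1/2}\ge|w_i(t_{k+1})-w_i(t_k)|/h_k$. So $\liminf\E|\dot Z_t|^2\ge m(t)^2$ a.e.\ along any sequence of grids whose mesh tends to zero. Also $\int\E|\dot Z_t|^2\le\int m^2$ by Jensen's inequality. By Fatou's lemma, $\AG(\gT)\to\gE-\int m^2$, which vanishes exactly when $v$ is tangent.
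\end{proof}

We note two facts about flows in $\DC_d(1)$. First, if $\gT$ has mesh at most $h$ and $\gU$ is any grid with $N$ intervals, then
\begin{equation}\label{eq:compare}
\AG(\gT)\le\AG(\gU)+4Nh .
\end{equation}
At most $N$ intervals of $\gT$ have a point of $\gU$ in their interior, and each has $\Delta\le4h$. Superadditivity handles the others.

Second, consider a time at which $X_t^*$ and $f(t,X_t^*)$ are differentiable. The subgradient inequality, applied on both sides of $t$, gives the usual chain rule $\frac d{dt}f(t,X_t^*)=a^0+a\cdot\dot X_t^*$. The same holds for $g$. Therefore
\begin{equation}\label{eq:chain}
\E_{p_1^*}s_1^*-\E_{p_0^*}s_0^*=\int(b^0-a^0)\,d\mu+\gE .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:upper}}

Put $\xi=a+b$, so that $|\xi|\le2$. Call a Markov kernel $\sQ$ on $[0,1]\times\R^d$ a \emph{smoothing of range $r$} if it preserves $\mu$ and
\[
\iint|y-y'|\,\sQ(y,dy')\,\mu(dy)\le r .
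\]
A smoothing acts on vector fields as a contraction of $L^2(\mu)$, and ranges add under composition. The following lemma compares two scales.

\begin{lemma}\label{lem:scale}
Let $1/\delta\ge8$, $q\ge4$ and $1/H\ge1$ be integers. Put $H'=\delta^qH$ and $A=(q-3)\log(1/\delta)$. Let $D$ and $D'$ be the gaps of the uniform grids with steps $H$ and $H'$, and let $\beta=\sqrt{D-D'}$. There is a smoothing $\sR$ of range $H/2$, self-adjoint on $L^2(\mu)$ with spectrum in $[0,1]$, such that every smoothing $\sQ$ of range $H'$ satisfies
\[
D\le5\beta\sqrt D+\frac{\pi\beta}{2A}\,\|(1-\sR)\sQ\xi\|_{L^2(\mu)}+C\delta^{1/4}.
\]
\end{lemma}

\begin{proof}
Let $Z$, $(p,u)$ and the restarted process $X$ of Sec.~\ref{sec:interpolants} refer to the fine grid. Let $U$ be the MMFM field of the coarse grid. Extend $Z$ by constants outside $[0,1]$. For a.e.\ $t$,
\begin{equation}\label{eq:basic}
\E|\dot Z_t|^2\le4,\qquad \E|X_t-Z_t|^2\le(4H')^2 .
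\end{equation}
Norms and inner products are those of $L^2([0,1]\times\mathbb P)$. We identify a field $\zeta\in L^2(\mu)$ with the process $\zeta_t=\zeta(t,X_t)$, which preserves norms. By Proposition~\ref{prop:identity},
\[
\|v-U\|^2=D\le4,\qquad\|U\|\le4,\qquad\|\dot Z\|^2=\gE-D' .
\]
Let $\gN$ be the set of times within $2\delta H$ of the coarse grid. It has measure $4\delta$ and is a union of fine intervals.

Let $\nu(d\tau)=d\tau/(A\tau)$ on $[H'/\delta,\delta^2H]$. This is a probability measure. Define
\[
W_t=\int\frac{Z_{t+\tau}-Z_{t-\tau}}{2\tau}\,\nu(d\tau),\qquad
V_t=\int\frac{2Z_t-Z_{t+\tau}-Z_{t-\tau}}{2\tau}\,\nu(d\tau).
\]

\medskip\noindent\textbf{Claim 1:} $\gE\le\inn{\sQ v,W}+\inn{\sQ\xi,V}+C\delta$.

Write $\gamma_t=(t,Z_t)$. Since $f$ is convex and $\sqrt2$-Lipschitz, all points $y',z$ of space-time satisfy
\[
f(z)\ge f(\gamma_t)+\va(y')\cdot(z-\gamma_t)-3|y'-\gamma_t| .
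\]
Average this over $y'\sim\sQ((t,X_t),\cdot)$, and do the same for $g$. We obtain
\begin{align*}
g(\gamma_t)-g(\gamma_{t-\tau})&\le(\sQ\vb)_t\cdot(\gamma_t-\gamma_{t-\tau})+e_t,\\
f(\gamma_t)-f(\gamma_{t+\tau})&\le-(\sQ\va)_t\cdot(\gamma_{t+\tau}-\gamma_t)+e_t,
\end{align*}
where $\int_0^1\E e_t\,dt\le15H'$. Add the two inequalities, divide by $\tau$, and integrate against $dt\otimes\mathbb P\otimes\nu$.

The maps $t\mapsto\E f(\gamma_t)$ and $t\mapsto\E g(\gamma_t)$ are $3$-Lipschitz. So the left side equals the left side of Eqn.~\ref{eq:chain}, up to $O(\delta)$. On the right, the errors contribute $O(\delta)$ because $\tau\ge H'/\delta$. The time components contribute $\int(b^0-a^0)\,d\mu$ because $\sQ$ preserves $\mu$. The space components contribute
\[
\inn{\sQ b,W+V}-\inn{\sQ a,W-V}=\inn{\sQ v,W}+\inn{\sQ\xi,V}.
\]
Eqn.~\ref{eq:chain} now gives the claim.

\medskip\noindent\textbf{Claim 2:} $\|W\|\le\|\dot Z\|$, $\ \|W-\dot Z\|\le2\beta+C\sqrt\delta$, and $\|V\|\le\frac{\pi\beta}{2A}+C\sqrt\delta$.

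We have $W=M\dot Z$ and $V=N\dot Z$ for convolution operators $M,N$ on $L^2(\R)$. The kernel of $M$ is a probability density, which gives the first bound. The Fourier multiplier of $N$ has modulus
\[
\int\frac{1-\cos\omega\tau}{|\omega|\tau}\,\nu(d\tau)\le\frac1A\int_0^\infty\frac{1-\cos x}{x^2}\,dx=\frac{\pi}{2A}.
\]
Let $\bar V$ be the time average of $\dot Z$ on each coarse interval, and zero outside $[0,1]$. The values of $Z$ at the ends of a coarse interval couple two coarse snapshots, so $\|\bar V\|^2\ge\gE-D$. Hence $\|\dot Z-\bar V\|^2=\|\dot Z\|^2-\|\bar V\|^2\le\beta^2$.

The operators $1-M$ and $N$ annihilate constants and involve only lags up to $\delta^2H$. At times outside $\gN$ we may therefore apply them to $\dot Z-\bar V$ instead of $\dot Z$. On $\gN$, each of $\dot Z,W,V$ has norm at most $4\sqrt\delta$ by Eqn.~\ref{eq:basic}. This proves the claim.

\medskip\noindent\textbf{Claim 3:} $\|U-W\|\le4\beta+C\sqrt\delta$.

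The flow $(p,u)$ has the same coarse snapshots as $p^*$. Applying Proposition~\ref{prop:identity} to it gives $\int_0^1\E|\dot Z_t-U(t,Z_t)|^2dt=\beta^2$. By Eqns.~\ref{eq:lip} and~\ref{eq:basic}, the norm of $U-\dot Z$ outside $\gN$ is then at most $\beta+2H'/(\delta H)\le\beta+\delta$.

Next apply Proposition~\ref{prop:identity} to the flow that equals $(p^*,v)$ on $\gN$ and $(p,u)$ elsewhere. Its energy is at most $\gE-D'+16\delta$, so the squared norm of $v-U$ on $\gN$ is at most $\beta^2+16\delta$. The norm of $U-\dot Z$ on $\gN$ is thus at most $\beta+C\sqrt\delta$. Adding the two parts and using Claim~2 proves the claim.

\medskip\noindent\textbf{Claim 4:} $\inn{\sQ v,W}\le\gE-D+5\beta\sqrt D+C\delta^{1/4}$.

Draw $Y\sim\mu$ and $Y'\sim\sQ(Y,\cdot)$. Since $Y'\sim\mu$,
\[
\inn{\sQ v-v,U}=\E\big[v(Y')\cdot(U(Y)-U(Y'))\big].
\]
With probability at least $1-5\delta$, the time coordinate of $Y$ is outside $\gN$ and $|Y-Y'|\le\delta^2H$. On this event Eqn.~\ref{eq:lip} gives $|U(Y)-U(Y')|\le\delta(1+|U(Y)|)$. On its complement we use Cauchy--Schwarz, with $|v|\le2$ and $\|U\|\le4$. So $|\inn{\sQ v-v,U}|\le C\sqrt\delta$, and hence
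\[
\|\sQ v-U\|^2=\|\sQ v\|^2-\gE+D+O(\sqrt\delta)\le D+C\sqrt\delta .
\]
With Claim~3 this yields
\begin{align*}
\|\sQ v-W\|^2&\ge\|\sQ v-U\|^2-2\|\sQ v-U\|\,\|U-W\|\\
&\ge\|\sQ v\|^2-\gE+D-8\beta\sqrt D-C\delta^{1/4}.
\end{align*}
Expand the left side and use $\|W\|^2\le\gE-D+\beta^2$. The result is
\[
2\inn{\sQ v,W}\le2\gE-2D+\beta^2+8\beta\sqrt D+C\delta^{1/4}.
\]
The claim follows because $\beta\le\sqrt D$.

\medskip\noindent\textbf{Claim 5:} there is a smoothing $\sR$ with the stated range and spectrum, not depending on $\sQ$, such that $|\inn{\sR\sQ\xi,V}|\le C\sqrt\delta$.

Draw a uniform time $T\in[0,1]$, a lag $\tau\sim\nu$ and a fair sign $\sigma$, independently of each other and of $X$. Set $T'=T+\sigma\tau$ if this lies in $[0,1]$, and $T'=T$ otherwise. The pair $((T,X_T),(T',X_{T'}))$ is exchangeable with marginals $\mu$. It defines a self-adjoint smoothing $\sP$ of range $3\delta^2H+8H'\le4\delta^2H$. Let
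\[
\sR=\delta(\delta+1-\sP)^{-1}=\sum_{k\ge0}\frac{\delta}{(1+\delta)^{k+1}}\,\sP^k .
\]
Its spectrum lies in $[0,1]$. The weights sum to one and the mean number of steps is $1/\delta$, so $\sR$ is a smoothing of range $4\delta H\le H/2$.

Put $\zeta=\sR\sQ\xi$, so that $|\zeta|\le2$. Since $\delta^2x/(\delta+x)^2\le\delta/4$ for $x\ge0$, the spectral theorem gives
\[
\int\!\!\int_0^{1-\tau}\E|\zeta_{t+\tau}-\zeta_t|^2\,dt\,\nu(d\tau)=2\inn{\zeta,(1-\sP)\zeta}\le2\delta .
\]
Shifting the time variable in the backward difference gives
\[
\inn{\zeta,V}=\int\!\!\int_0^{1-\tau}\E\Big[(\zeta_{t+\tau}-\zeta_t)\cdot\frac{Z_{t+\tau}-Z_t}{2\tau}\Big]dt\,\nu(d\tau)+O(\delta).
\]
The claim follows from Cauchy--Schwarz and Eqn.~\ref{eq:basic}.

\medskip
Claims~2 and~5 give $\inn{\sQ\xi,V}\le\frac{\pi\beta}{2A}\|(1-\sR)\sQ\xi\|+C\sqrt\delta$. Inserting this and Claim~4 into Claim~1 proves the lemma.
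\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $L=\log(1/h)$. Since $\AG(\gT)\le4$, we may assume that $L$ is large. Choose
\[
1/\delta=\lceil L^{16}\rceil,\qquad q=\lceil\sqrt L\rceil,\qquad H_j=\delta^{qj},\qquad\eta=L^{-1/8},
\]
and let $J$ be the largest integer with $H_J\ge h/\delta$. Then $J$ is of order $\sqrt L/\log L$, and $JA\ge(1-C\eta)L$. Let $D_j$ be the gap of the uniform grid with step $H_j$, and let $\beta_j^2=D_j-D_{j+1}$. By Eqn.~\ref{eq:compare}, $\AG(\gT)\le D_J+4\delta$. So we may assume $D_J\ge L^{-2}$.

Let $\sR_j$ be the smoothing of Lemma~\ref{lem:scale} for $H=H_j$. Let $\sQ_J$ be the identity, and set $\sQ_j=\sR_j\sQ_{j+1}$ for $j=J-1,\dots,0$. By induction $\sQ_j$ has range $H_j$. Put $\chi_j=\|(1-\sR_j)\sQ_{j+1}\xi\|$. Since the spectrum of $\sR_j$ lies in $[0,1]$, we have $\chi_j^2\le\|\sQ_{j+1}\xi\|^2-\|\sQ_j\xi\|^2$. Two telescoping sums give
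\begin{equation}\label{eq:telescope}
\sum_{j<J}\chi_j^2\le4,\qquad
\sum_{j<J}\frac{\beta_j^2}{D_j^2}\le\sum_{j<J}\Big(\frac1{D_{j+1}}-\frac1{D_j}\Big)\le\frac1{D_J}.
\end{equation}

If $\beta_j^2>\eta^2D_j$, then $D_{j+1}<(1-\eta^2)D_j$. This happens for at most $\eta^{-2}\log(4L^2)\le\eta J$ indices. For every other $j$, dividing the inequality of Lemma~\ref{lem:scale} by $D_j$ gives
\[
1-C\eta\le\frac{\pi}{2A}\,\chi_j\,\frac{\beta_j}{D_j}.
\]
Sum over these $j$, and apply Cauchy--Schwarz and Eqn.~\ref{eq:telescope}. We get $(1-C\eta)J\le\pi/(A\sqrt{D_J})$. Hence $D_J\le(\pi^2+C\eta)/L^2$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The trajectory.}
Fix $\eta\in(0,1/10)$. The function $\psi(x)=(1-\cos x)/x$ is nonnegative and continuous for $x>0$, and $\int_\R\psi(e^w)\,dw=\pi/2$. By Riemann approximation we can choose $\epsilon\in(0,1/2)$, and then an integer $r\ge1/\eta$, such that $e^{-\epsilon(r-1)}\le\eta$ and
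\begin{equation}\label{eq:riemann}
\epsilon\sum_{|j|\le r}\psi(xe^{\epsilon j})\ge\frac{\pi}{2(1+\eta)}\qquad\text{for all }x\in[e^{-\epsilon},1].
\end{equation}
In this subsection $K\to\infty$, and the constants in $O(\cdot)$ may depend on $\eta,\epsilon,r$. Write $\omega_j=e^{\epsilon j}$. Let $n$ be the least integer with $\omega_n\ge2\pi Kr$, and put $m=\lceil\sqrt n\rceil$ and $P=1/(n+m)$. We may assume $m>r$.

A \emph{mode} has a frequency $\omega$, a speed $\alpha$ and a weight $\chi$. We use two families.
\begin{itemize}
\item The \emph{ladder} modes $j=-r,\dots,n$ have frequency $\omega_j$, speed $1/(j+m)$ and weight $\bar\chi=2\epsilon(1+\eta)^4/\pi$. As the only exception, mode $n-r$ has the larger weight $9e^{\epsilon r}$.
\item The $r$ \emph{hidden} modes have speed $\sqrt{P/r}$ and weight $0$. Their frequencies are distinct multiples of $2\pi K$ in $[\omega_n,2\omega_n]$.
\end{itemize}
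Give each mode one copy of $\mathbb C=\R^2$, and set
\[
x(t)=\Big(\frac\alpha\omega e^{i\omega t}\Big)_{\text{modes}},\qquad\xi(t)=\big(\chi e^{i\omega t}\big)_{\text{modes}} .
\]
The dimension is $O(\log K)$; any further coordinates are left unused. With $S=\sum\alpha^2$, define
\begin{align*}
B(\tau)&:=\xi(t)\cdot(x(t)-x(t+\tau))=\sum\frac{\chi\alpha}{\omega}(1-\cos\omega\tau),\\
F(\tau)&:=S\tau-\dot x(t)\cdot(x(t+\tau)-x(t))=\sum\alpha^2\Big(\tau-\frac{\sin\omega\tau}{\omega}\Big).
\end{align*}

\noindent\textbf{Claim:} for large $K$, we have $B(\tau)\ge(1+\eta)|F(\tau)|$ whenever $|\tau|\le1$.

\begin{proof}
By symmetry take $\tau>0$, so that $F(\tau)\ge0$. Let $k\ge0$ be the integer with $e^{-\epsilon}<\omega_k\tau\le1$.

Suppose first that $k\le n-r$. The ladder modes with $|j-k|\le r$ and Eqn.~\ref{eq:riemann} give
\[
\frac{B(\tau)}\tau\ge\frac{(1+\eta)^3}{k+m+r}.
\]
To bound $F(\tau)/\tau$, use $1-\frac{\sin x}x\le\mathbf 1_{x>1}+\min(x,1/x)$. The indicators contribute at most $\sum_{j=k+1}^n(j+m)^{-2}+P\le1/(k+m)$. The remaining terms of the hidden modes contribute at most $P/(\omega_n\tau)\le\eta/(k+m)$. Since $(k+m)/(j+m)\le1+|j-k|$, those of the ladder modes contribute at most
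\[
\sum_j\frac{e^{\epsilon-\epsilon|j-k|}}{(j+m)^2}=O\big((k+m)^{-2}\big).
\]
Thus $F(\tau)/\tau\le(1+\eta+O(1/m))/(k+m)$. This suffices for large $m$.

Now suppose that $k>n-r$. Since $\psi(x)\ge x/3$ on $(0,1]$, mode $n-r$ alone gives $B(\tau)/\tau\ge3P\omega_n\tau$. From $1-\frac{\sin x}{x}\le x$ we get $F(\tau)/\tau\le\tau\sum\alpha^2\omega\le(2P+O(P^2))\,\omega_n\tau$. This again suffices.
\end{proof}

\paragraph{The loss.}
Let $c_t^\pm=(\xi(t)\pm\dot x(t))/2$. Since $\xi(t)\perp\dot x(t)$, these vectors all have the same norm $G_0$, and
\[
4G_0^2=S+\sum\chi^2=(1+o(1))\,n\bar\chi^2 .
\]
As $\epsilon n=\log K+O(1)$, we have
\begin{equation}\label{eq:ratio}
\frac{P}{G_0^2}=\frac{\pi^2+o(1)}{(1+\eta)^8\log^2K}.
\end{equation}
Define affine functions $\ell_t^\pm(z)=\pm St/2+c_t^\pm\cdot(z-x(t))$, and let $\Phi^\pm=\max_{t\in[0,1]}\ell_t^\pm$. For $t,t'\in[0,1]$, $\tau=t'-t$ and $z=x(t')-\lambda c_{t'}^\pm$, a direct computation gives
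\[
\ell_{t'}^\pm(z)-\ell_t^\pm(z)=\tfrac12\big(B(\tau)\pm F(\tau)\big)-\tfrac\lambda2|c_{t'}^\pm-c_t^\pm|^2 .
\]
The lowest mode bounds $B(\tau)$ below by a positive multiple of $\tau^2$. By the Claim, the same holds for $B\pm F$. Since $t\mapsto c_t^\pm$ is Lipschitz, the right side is nonnegative for all $t,t'$ once $\lambda>0$ is small. So $c_t^\pm\in\partial\Phi^\pm(x(t)-\lambda c_t^\pm)$ for all $t\in[0,1]$.

Let $g$ and $f$ be the Moreau envelopes of $\Phi^+$ and $\Phi^-$ with parameter $\lambda$. They are convex, $G_0$-Lipschitz and $C^{1,1}$. The last inclusion says that $\nabla g(x(t))=c_t^+$ and $\nabla f(x(t))=c_t^-$. Hence $\dot x=-\nabla\gL(x)$ for $\gL=f-g$, and $p_t^*=\delta_{x(t)}$ defines a flow in $\DC_d(G_0)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 1]
Let $y(t)\in\R^{2r}$ collect the hidden coordinates. Then $|\dot y|=\sqrt P$ and $|y|\le\sqrt P/\omega_n$. For a single trajectory, the formula of Proposition~\ref{prop:identity} is a sum of nonnegative contributions from the coordinates. So every grid with $K$ intervals has
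\[
\AG(\gT)\ge P-\sum_k\frac{|y(t_{k+1})-y(t_k)|^2}{h_k}\ge P-K\sqrt P\cdot\frac{2\sqrt P}{\omega_n}\ge(1-\eta)P .
\]

Now mollify $f$ and $g$ at scale $\sigma$, and start the flow from the Gaussian with mean $x(0)$ and covariance $\sigma^2I$. Convexity and the Lipschitz constant $G_0$ are preserved. The gradient $\nabla\gL$ is bounded and Lipschitz. By Gronwall's inequality, as $\sigma\to0$, the energy converges and the new marginals satisfy $\sup_tW_2(p_t^\sigma,\delta_{x(t)})\to0$. Both curves are $2G_0$-Lipschitz in $W_2$. So the sums $\sum_kW_2^2/h_k$ for the two flows differ by at most $8G_0K\sup_tW_2(p_t^\sigma,\delta_{x(t)})$, whatever the grid.

For small $\sigma$ the gap is therefore at least $(1-2\eta)P$ on every grid with $K$ intervals. Use Eqn.~\ref{eq:ratio}, with $\eta$ small in terms of $\kappa$, and rescale.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}, part 2]
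Put $z(t)=y(t)-y(0)$, which vanishes at every time $k/K$. For an orthogonal matrix $O$ on $\R^{2r}$, transform the trajectory and the loss by the isometry $y\mapsto y(0)+O(y-y(0))$ of the hidden coordinates. All the resulting flows lie in $\DC_d(G_0)$. They have the same snapshots, so they receive the same field $\hat u$.

Fix $t$ with $z(t)\ne0$, and let $\dot z^\perp$ be the component of $\dot z(t)$ orthogonal to $z(t)$. Let $\Sigma$ fix $z(t)$ and act as $-1$ on its orthogonal complement. At time $t$, the trajectories for $O$ and $O\Sigma$ are at the same point, and their velocities differ by a vector of length $2|\dot z^\perp|$. The mean of the two squared errors of $\hat u_t$ is thus at least $|\dot z^\perp|^2$. If $O$ is Haar distributed, then so is $O\Sigma$. Hence
\begin{equation}\label{eq:bayes}
\E_O\,\AG(\hat u)\ge P-\int_0^1\frac{(z\cdot\dot z)^2}{|z|^2}\,dt .
\end{equation}

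Let $\Omega_l$ be the hidden frequencies and $\rho_l=\sqrt{P/r}/\Omega_l$ their radii. These lie in $[\rho/2,\rho]$, where $\rho=\sqrt{P/r}/\omega_n$. We have
\[
|z|^2=2\sum_l\rho_l^2(1-\cos\Omega_lt),\qquad z\cdot\dot z=\sqrt{P/r}\,\sum_l\rho_l\sin\Omega_lt .
\]
By orthogonality on $[0,1]$, the function $|z|^2$ has mean at least $r\rho^2/2$ and variance at most $2r\rho^4$. Also $\int_0^1(z\cdot\dot z)^2\le P\rho^2/2$. By Chebyshev's inequality, $|z|^2\ge r\rho^2/4$ outside a set of measure at most $32/r$. On that set the integrand in Eqn.~\ref{eq:bayes} is at most $P$. So the integral is at most $32P/r+2P/r\le34\eta P$.

Some $O$ therefore has $\AG(\hat u)\ge(1-34\eta)P$. Conclude with Eqn.~\ref{eq:ratio} as before.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fixed}}

Let $n=d+1$. For an arc $I$ of a curve in space-time, let $x_I$ be its end point minus its starting point. Let $Q_I$ be the closed convex hull of the sets $\partial f(y)+\partial g(y')$ with $y,y'\in I$. For a compact convex set $Q$, put $\wid(Q,x)=\max_{\zeta,\zeta'\in Q}(\zeta-\zeta')\cdot x$.

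We use two classical facts about a convex body $Q\subset\R^n$. The first is Minkowski's inequality for the centroid $c$: we have $\max_{\zeta\in Q}(\zeta-c)\cdot x\ge\wid(Q,x)/(n+1)$. The second is that every convex body $Q'\subset Q$ satisfies
\begin{equation}\label{eq:slab}
\wid(Q,x)\le n\,\frac{\vol Q}{\vol Q'}\,\wid(Q',x).
\end{equation}
To see this for $|x|=1$, note that $Q$ contains two cones over each section orthogonal to $x$, of total height $\wid(Q,x)$. So every such section has area at most $n\vol Q/\wid(Q,x)$.

\begin{lemma}\label{lem:cut}
Let $G=1$ and let $R\ge2$ be an integer. Every curve of length $\ell$ in $\R^n$ can be cut into at most $R^{6n}$ arcs $I$ such that $\sum_I\wid(Q_I,x_I)\le Cn^4\ell/R$.
\end{lemma}

\begin{proof}
Let $\hat Q_I$ be the closed $\delta$-neighborhood of $Q_I$, with $\delta=4/R^2$. It lies in the ball of radius $4$ about the origin. Its \emph{core} is its image under the homothety of ratio $1-1/n$ about its centroid. The core has at least a quarter of the volume.

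We process arcs recursively, starting with the whole curve. Given an arc $I$ of length $|I|$, cut it into $R^3$ blocks of length $\tau=|I|/R^3$ and scan them in order. If the current block $J$ has $\vol\hat Q_J<\vol\hat Q_I/R$, pass it to the next generation. Otherwise let $J'$ be the last block of $I$ such that $\hat Q_{J'}$ meets the core of $\hat Q_J$. Output the arc from the start of $J$ to the end of $J'$, and resume after $J'$.

The cores of the starting blocks are disjoint subsets of $\hat Q_I$. So at most $4R$ arcs are output while $I$ is scanned. Let $x$ be the chord of one of them. For $y\in J$ and $y'\in J'$ we have $|y'-y-x|\le2\tau$. Monotonicity of $\partial f$ and $\partial g$ therefore gives
\[
(\zeta-\zeta')\cdot x\le12\tau+2\delta|x|\qquad\text{for all }\zeta\in\hat Q_J,\ \zeta'\in\hat Q_{J'} .
\]
Take $\zeta'$ in the core of $\hat Q_J$. Minkowski's inequality gives $\wid(\hat Q_J,x)\le n(n+1)(12\tau+2\delta|x|)$. By Eqn.~\ref{eq:slab}, $\wid(\hat Q_I,x)$ is at most $nR$ times this. The arcs output from $I$ thus contribute at most
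\[
2n^3R\,(48R\tau+2\delta|I|)\le Cn^3|I|/R .
\]

An arc of generation $j\ge1$ has $\vol\hat Q_I$ less than $R^{-j}$ times the volume of the ball of radius $4$. Since $\hat Q_I$ contains a ball of radius $\delta$, we must have $j<2n$. Arcs of the same generation do not overlap, which proves the bound on the sum. All cuts are at multiples of $\ell R^{-6n}$ in arc length, which proves the bound on the number of arcs.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:fixed}]
Let $R=\lfloor h^{-1/(6n+2)}\rfloor$. If $R<2$ the bound is trivial. Otherwise put $N=R^{6n+1}$ and $w=b^0-a^0+|b-a|^2/2$, so that $|w|\le4$. By averaging, there is $r\in(0,1/N)$ such that the times $r_k=r+k/N$ satisfy
\[
\frac1N\sum_{k=0}^{N-1}\E_{p^*_{r_k}}w(r_k,\cdot)\le\int w\,d\mu .
\]
Let $\gU$ consist of $0$, $1$ and the times $r_k$. Let $Z$ be its interpolant and $\gamma_t=(t,Z_t)$. The length $\ell$ of $\gamma$ has mean at most $3$. Set $\bar w(t)=w(\gamma_{r_k})$ on $[k/N,(k+1)/N)$.

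Apply Lemma~\ref{lem:cut} to a realization of $\gamma$, and consider an arc $I=\gamma([\alpha,\beta])$. Let $y$ minimize $w$ among the points $\gamma_{r_k}$ on $I$; if there are none, let $y$ be any point of $I$. Then $\bar w\ge w(y)$ on $[\alpha,\beta]$, except on a set of measure at most $2/N$. By convexity and Young's inequality,
\begin{align*}
s^*(\gamma_\beta)-s^*(\gamma_\alpha)&\le\big(\vb(\gamma_\beta)-\va(\gamma_\alpha)\big)\cdot x_I\le\big(\vb(y)-\va(y)\big)\cdot x_I+\wid(Q_I,x_I)\\
&\le\int_\alpha^\beta\Big(\bar w+\tfrac12|\dot Z|^2\Big)dt+\frac{16}N+\wid(Q_I,x_I).
\end{align*}
Summing over the arcs gives
\[
s^*(\gamma_1)-s^*(\gamma_0)\le\int_0^1\Big(\bar w+\tfrac12|\dot Z|^2\Big)dt+\frac{16+Cn^4\ell}{R}.
\]
By Eqn.~\ref{eq:chain}, the left side has mean $\int w\,d\mu+\gE/2$. Taking expectations gives $\AG(\gU)\le Cn^4/R$. Since $Nh\le1/R$, Eqn.~\ref{eq:compare} gives $\AG(\gT)\le Cn^4/R$, as required.
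\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:fixed}]
Let $m=\lceil(4K)^{1/(d-1)}\rceil\ge2$ and $\ell_j=m^{1-j}$. Define $x_j(t)=\dist(t,2\ell_j\mathbb Z)$ for $1\le j\le d$, so that $x_1(t)=t$ on $[0,1]$. Then $x_{j+1}(t)=\phi_j(x_j(t))$, where
\[
\phi_j(r)=r+2\sum_{i=1}^{m-1}(-1)^i(r-i\ell_{j+1})_+ .
\]
Consider the loss
\[
\gL(x)=-d\,x_1+d\sum_{j=1}^{d-1}|x_{j+1}-\phi_j(x_j)| .
\]
For $t\notin\ell_d\mathbb Z$ let $\sigma_j=\dot x_j(t)\in\{\pm1\}$. Near $x_j(t)$, the function $\phi_j$ is affine with slope $\sigma_j\sigma_{j+1}$. So $\gL$ is convex near $x(t)$, and its subdifferential at that point contains
\[
-d\,e_1-\sum_{j=1}^{d-1}(d-j)\sigma_{j+1}\,(e_{j+1}-\sigma_j\sigma_{j+1}e_j)=-\sum_{j=1}^d\sigma_je_j=-\dot x(t).
\]
Thus $x$ is a subgradient trajectory.

Separating the terms of $\phi_j$ by sign gives $\phi_j=\phi_j^+-\phi_j^-$, with $\phi_j^\pm$ convex and $m$-Lipschitz. Moreover,
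\[
|y-\phi_j|=2\max(y+\phi_j^-,\phi_j^+)-(y+\phi_j^++\phi_j^-).
\]
So $\gL$ is a difference of convex functions whose partial derivatives are bounded by $3dm$. The flow $\delta_{x(t)}$ therefore lies in $\DC_d(3md^{3/2})$.

The velocity $\dot x_d$ alternates between $1$ and $-1$ on $M=m^{d-1}\ge4K$ intervals of length $1/M$. Group them into $\lfloor M/2\rfloor$ adjacent pairs. For any grid with $K$ intervals, at least $\lfloor M/2\rfloor-(K-1)\ge M/4$ pairs lie within a single grid interval. Each such pair has $\Delta\ge2/M$, so $\AG(\gT)\ge1/2$ by superadditivity. After rescaling, $\AG(\gT)\ge G^2/(18m^2d^3)$, and $m\le8K^{1/(d-1)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:path}}

\begin{proof}
For each integer $j\ge0$, consider the group of grid intervals with $t_k\in[jh,(j+1)h)$. They lie in $[jh,(j+2)h]$. Suppose the window $I_j=[(j-2)h,(j+4)h]$ is contained in $[0,1]$, and let $U$ be the field of Eqn.~\ref{eq:field} for the marginals at its two ends. By Eqn.~\ref{eq:lip}, $U_t$ is $1/(2h)$-Lipschitz for $t\in[jh,(j+2)h]$.

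Take a grid interval of the group, with norms in $L^2([t_k,t_{k+1}]\times\mathbb P)$. Since $X_{t_k}=Z_{t_k}$, we have $\|X-Z\|\le h\|\dot X-\dot Z\|$. Hence
\[
\|\dot X-\dot Z\|\le\|\dot X-U(X)\|+\|\dot Z-U(Z)\|+\tfrac12\|\dot X-\dot Z\| .
\]
By Proposition~\ref{prop:identity}, the squares of the first term sum over the group to at most $\Delta(I_j)$. The same holds for the second term: apply the proposition to the flow that equals $(p,u)$ on the group and $(p^*,v)$ elsewhere, whose energy on $I_j$ is no larger. So the group contributes at most $16\Delta(I_j)$.

Windows whose indices agree modulo $6$ do not overlap, and they extend to a grid of mesh at most $6h$. These groups therefore contribute at most $96\,\Omega(6h)$ in total. The remaining grid intervals lie in $[0,3h]\cup[1-4h,1]$. On each of them $\|\dot Z\|\le\|\dot X\|$, so $\|\dot X-\dot Z\|^2\le4\|\dot X\|^2$. This proves the inequality.

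A bounded continuous gradient is tangent, by cutting off and mollifying $s_t^*$. So the right side of the inequality tends to zero by Proposition~\ref{prop:identity}, and $\E|X_t-Z_t|^2\to0$ for each $t<1$. The law of $X_t$ does not depend on the grid, and $v_t$ is bounded and continuous. Hence $\E|v_t(X_t)-v_t(Z_t)|^2\to0$. Bounded convergence in $t$ and the identity $u_t(Z_t)=\dot Z_t$ give the last assertion.
\end{proof}

\end{document}
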